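# The Price of Competition in High-Dimensional Multi-Component ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Independent Component Analysis (ICA) learns several components at once by orthogonalizing its estimates after each gradient step. Mean-field theory describes the resulting competition only when the estimates start out correlated with the components. We determine the dynamics from a random start up to full recovery, for a number of components $p$ that may grow like a small power of the dimension $n$. Each estimate–component pair follows an independent exploding diffusion, and components are recovered by greedy matching of the explosion times. Under Gram–Schmidt orthogonalization an estimate can seize a component that is already learned, but the displaced estimate inherits its search state. Gram–Schmidt and symmetric orthogonalization therefore have the same limiting recovery times. The probability of missing any of the $p$ components is asymptotically at most $2p/(p+1)$ times that of missing the hardest one when it is learned alone, and this constant is sharp. For equally strong components, the law of the completion time tends to a Jacobi theta function as $p$ grows. We also find the learnability boundary and the staircase for a random start.

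## 1 Introduction

Independent Component Analysis (ICA) seeks directions along which whitened data have independent, non-Gaussian projections [2]. For streaming data, the standard procedure takes a stochastic gradient step for each of several estimates and then orthogonalizes them [3]. Orthogonalization keeps the estimates from collapsing onto one component. It also makes them compete.

Genç, Demir and Doğan [1] studied this competition through a high-dimensional ODE for the overlaps between estimates and components. They found that it can delay convergence and narrow the range of usable learning rates. Their analysis requires initial overlaps of order one. A random initialization has overlaps of order $n^{-1/2}$, which the ODE treats as a stable fixed point at zero. Escaping from it takes about $n^3$ samples, whereas the ODE covers order $n$. Almost the whole cost of learning therefore lies outside that theory. This raises the question: *starting with no information, when is each component recovered, and what does competition cost?*

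We answer it by coupling the algorithm to an explicit process. Every estimate–component pair has a clock, the explosion time of a scalar diffusion, and the clocks are independent. When a clock rings, its estimate moves rapidly to its component, unless orthogonalization forbids the move.

The main obstacle is that Gram–Schmidt lets an earlier estimate take a component from a later one. Such takeovers have non-vanishing probability, and each rotates two estimates by a right angle. We find an approximately conserved quantity which shows that the microscopic overlaps survive this rotation: they pass from the winner to the loser. No search effort is lost.

Our contributions are the following.

1. We give an *asymptotically exact description of multi-component online ICA from a random start*, for general odd nonlinearities, two orthogonalization schemes, and up to $n^{\epsilon}$ components.
2. We prove that the *price of competition is at most a factor of two*, uniformly in the number of components, their strengths and the learning rate, and we compute the exact law for equal strengths.
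3. We derive a *learnability boundary* and a *staircase* for random starts. Recovering all but a vanishing fraction of the components takes order $n^3/\log^2p$ samples, fewer than a lone component requires.

**Notation.** $\mathbb E_k$ is expectation given everything before the $k$-th sample. For a matrix $M$, $|M|$ is its entrywise absolute value and $\|M\|_{\max}$ its largest entry in modulus. The variable $e$ is standard Gaussian and independent of the sources.

## 2 Related work

**Independent component analysis.** Scaling limits from warm starts were obtained for one component in [4] and for several in [1]. Rattray [5] derived, at a physics level of rigor, a diffusion in a quartic potential near a random start, together with the $n^3$ time scale. Basalyga and Rattray [6] extended this local analysis to the metastable states of a multi-component Hebbian rule. The diffusion (3) below is theirs. We prove that such diffusions govern the entire trajectory, and we determine what each transition does to them. Rigorous results for a single estimate include [7, 8, 9]. Ge et al. [10] prove polynomial-time recovery of all components for a different objective with injected noise. Batch methods can succeed with about $n^2$ samples [11]; our subject is the standard streaming algorithm.

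**High-dimensional dynamics of SGD.** Ben Arous, Gheissari and Jagannath [12] showed that the search phase dominates the cost of online SGD. The closest rigorous work is by Ben Arous, Gerbelot and Piccolo [13], who prove that multi-spiked tensor PCA is solved by "sequential elimination", in an order given by greedy selection on the initial overlaps. They treat fixed rank, symmetric orthogonalization, and steps so small that the noise does not affect this order. Greedy selection and competition also appear in shallow networks without orthogonalization [14, 15]. Here the noise acts at leading order, the number of components grows, and Gram–Schmidt allows a learned component to change hands. The probabilistic role of the theta function is classical [16].

## 3 Problem setting

### 3.1 Data model

We use the model of [1], with unit vectors. The samples are i.i.d. copies of
$$y=Uc+\xi,\qquad \xi\sim\mathcal N(0,I-UU^\top),$$
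where $U\in\mathbb R^{n\times p}$ has orthonormal columns and $c$ is independent of $\xi$.

**(A1)** The sources $c_1,\dots,c_p$ are independent and symmetric, with unit variance. Each of their moments is bounded uniformly in $j$ and $n$.

### 3.2 Online ICA via projected SGD

The estimates are the orthonormal rows of $X_k\in\mathbb R^{p\times n}$, and $X_0$ is uniformly distributed. The update is
$$X_{k+1}=\operatorname{Orthogonalize}\big(X_k+\eta f(X_ky_k)y_k^\top\big).\tag{1}$$
Orthogonalization is either Gram–Schmidt or the symmetric (Löwdin) map $M\mapsto(MM^\top)^{-1/2}M$. This is the unregularized algorithm of [1], with learning rate $\tau=n\eta$. The overlap matrix is $Q_k=X_kU$. Component $j$ is *recovered at step $k$* if $\max_i|Q_{k,ij}|\ge0.9$.

**(A2)** The function $f$ is odd and smooth, and it and all its derivatives have polynomial growth. There is $\kappa_0>0$ such that, for all $j$ and $\gamma\in[0,1]$,
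$$g_j(\gamma):=\mathbb E[c_jf(z)-\gamma f'(z)]\ \ge\ \kappa_0\gamma^3,\qquad z=\gamma c_j+\sqrt{1-\gamma^2}\,e .$$

Thus each source, on its own, attracts an estimate. Set
$$\kappa_j=\tfrac16(\mathbb Ec_j^4-3)\,\mathbb Ef'''(e),\qquad \sigma^2=\mathbb Ef(e)^2,\qquad \nu=\tfrac12\sigma^2n^2\eta,\qquad s=\eta k/n.\tag{2}$$
Here $\kappa_j=\lim_{\gamma\to0}g_j(\gamma)/\gamma^3\ge\kappa_0$ is the strength of component $j$, and $\nu$ is the rescaled learning rate. Time $s$ corresponds to $\sigma^2n^3s/(2\nu)$ samples.

**Example 3.1.** For $f(x)=\pm x^3$ we have $g_j(\gamma)=\pm(\mathbb Ec_j^4-3)\gamma^3$ and $\sigma^2=15$. Then (A2) holds when the excess kurtoses have the matching sign and are bounded away from zero.

## 4 Main results

We first define the limit process. For $a,j\in\{1,\dots,p\}$, let $Z_{aj}$ be independent solutions of
$$dZ_{aj}=(\kappa_jZ_{aj}^3-\nu Z_{aj})\,ds+\sqrt{2\nu}\,dW_{aj},\qquad Z_{aj}(0)\sim\mathcal N(0,1).\tag{3}$$
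Each explodes at an almost surely finite time $T_{aj}$, its *clock*. Write $S_j(s)=\mathbb P(T_{aj}>s)$.

At any time, an estimate is either a *searcher* or the *owner* of one component. Each searcher carries a *label*. Initially estimate $a$ is a searcher with label $a$.

An entry $(i,j)$ is *live* if $i$ is a searcher and one of the following holds:

- component $j$ has no owner;
- the scheme is Gram–Schmidt and the owner of $j$ has index larger than $i$.

If this searcher carries label $a$, we also call the pair $(a,j)$ live. At time $T_{aj}$ nothing happens unless $(a,j)$ is live. If it is, one of two *moves* occurs.

**Move I (capture).** If $j$ has no owner, the carrier of $a$ becomes its owner, and label $a$ is retired.

**Move II (takeover).** If $j$ has an owner, the carrier of $a$ replaces it. The former owner becomes a searcher and receives label $a$.

Labels pass only to larger indices, and components only to smaller ones. Hence a pair that stops being live never becomes live again. Let $\Pi(s)\in\{0,1\}^{p\times p}$ record the ownership at time $s$.

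**Theorem 4.1.** *There is an absolute constant $\epsilon>0$ with the following property. Assume (A1)–(A2), put $L=n^\epsilon$, and let $p\le L$ and $L^{-1}\le\nu\le L$. For either orthogonalization scheme, algorithm (1) can be coupled with the diffusions (3) so that, with probability $1-O(1/L)$,*
$$\big\|\,|Q_k|-\Pi(s)\big\|_{\max}\le n^{-2/5}$$
*for all $k$ such that $s=\eta k/n\le L$ and no move lies within distance $L^{-12}$ of $s$.*

*Proof.* Appendix A expands one step of the algorithm. Appendix B follows one transition and proves the inheritance rule. Appendix C constructs the coupling and iterates over the moves. ∎

These hypotheses remain in force below. The *greedy matching* scans the clocks in increasing order and accepts $(a,j)$ when neither $a$ nor $j$ is already matched.

**Corollary 4.2.** *Fix $k$ with $s=\eta k/n\le L$. For either scheme, with probability $1-O(1/L)$, the components recovered at step $k$ are exactly those that the greedy matching has matched by time $s$.*

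*Proof.* A takeover changes neither the set of active labels nor the set of unowned components. The captures are therefore the greedy matching. By Lemma C.1, the probability that a clock lies within $L^{-12}$ of $s$ is $O(1/L)$. ∎

Takeovers are common. For Gram–Schmidt with two equally strong components, one occurs if label 2 rings first and label 1 first rings at the same component. By symmetry this has probability $1/4$.

## 5 Recovery time analysis

We now draw consequences for the sample complexity. The proofs are in Appendix D. Let $s_{\rm all}$ be the time of the last capture in the limit process.

### 5.1 Price of competition

Let $\mathsf F_k$ be the probability that some component is not recovered at step $k$. Let $\mathsf F_k^{(j)}$ be the same probability for a run with one estimate and the single source $c_j$, using the same $n$, $f$ and $\eta$.

**Theorem 5.1.** *For every $s\ge0$,*
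$$\mathbb P(s_{\rm all}>s)\le\frac{2p}{p+1}\Big(\frac1p\sum_{j=1}^pS_j(s)^{p+1}\Big)^{1/(p+1)}.\tag{4}$$
*Consequently, uniformly over $\eta k/n\le L$,*
$$\mathsf F_k\le\frac{2p}{p+1}\max_j\mathsf F_k^{(j)}+O(1/L).$$
*If $j_*$ minimizes $\kappa_j$, then also $\mathbb Es_{\rm all}\le\frac{2p}{p+1}\mathbb ET_{1j_*}$.*

For comparison, suppose each estimate could pursue only its own component, as in the decoupled regime of [1]. For equal strengths, the factor in the far tail would then be $p$. From a random start, allowing every estimate to pursue every component reduces that factor to less than two.

### 5.2 Exact law for equal strengths

**Theorem 5.2.** *Suppose all $\kappa_j$ are equal, and write $S=S_j$ and $\Lambda=-\log S$. Then*
$$\mathbb P(s_{\rm all}\le s)=\sum_{m=-p}^{p}(-1)^m\frac{\binom{2p}{p+m}}{\binom{2p}{p}}\,S(s)^{m^2}\ \xrightarrow[p\to\infty]{}\ \sum_{m\in\mathbb Z}(-1)^mS(s)^{m^2}.\tag{5}$$
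*The constant $2p/(p+1)$ is attained by the tails as $s\to\infty$, and by the means as $\nu\to0$. As $p\to\infty$, the fraction of components captured by time $s$ is*
$$\frac{p\Lambda(s)}{1+p\Lambda(s)}+o_{\mathbb P}(1),\qquad\text{uniformly in }s.$$

### 5.3 Learnability boundary and staircase behavior

**Theorem 5.3.** *Let $p\to\infty$, and stop the algorithm after $k=u\,n^3/\log^2p$ samples.*

*(a) Let $\eta=\theta n^{-2}\log p$ with $\theta>0$ fixed, and let $u\to\infty$ with $u=p^{o(1)}$. Fix $\zeta>0$. With probability tending to one, all but $o(p)$ of the components with $\kappa_j\ge\sigma^2\theta/8+\zeta$ are recovered, and only $o(p)$ of those with $\kappa_j\le\sigma^2\theta/8-\zeta$.*

*(b) If $u\to0$, then for any choice of $\nu\in[L^{-1},L]$ only $o_{\mathbb P}(p)$ components are recovered.*

*For $p=1$ and any such $\nu$, the probability of recovery after $o(n^3)$ samples tends to zero.*

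If the strengths take finitely many values, the recovered fraction is a staircase in $\theta$. For the cubic nonlinearity, in the units of [1], the boundary for component $j$ is
$$\tau=\frac{8}{15}\,\big|\mathbb Ec_j^4-3\big|\,\frac{\log p}{n}.$$
Unlike the warm-start boundary of [1], it does not involve the sixth moment, and it increases with the number of components.

## 6 Conclusion

From a random start, multi-component online ICA reduces to greedy matching of independent explosion times. Gram–Schmidt takeovers change which estimate holds a component but, in the limit, not when components are found. Recovering all components costs at most twice as much as recovering the hardest one alone. The exponent $\epsilon$ given by the proof is small and has not been optimized. The argument needs transitions to occur one at a time, so it does not cover $p$ comparable to $n$.

## Additional notation used in the Appendix

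We use the scales
$$R=L^7,\qquad \rho=R/\sqrt n,\qquad r=n^{-1/3},\qquad \delta=n^{-1/30}.$$
We also use the fast time $t=\eta k=ns$, regard $Q$ as a step function of $t$, and work on $t\le2nL$. Throughout, $n$ is large.

Constants $c,C>0$ may depend on $f$, $\kappa_0$, $\epsilon$ and the moment bounds. The symbol $\tilde O(x)$ denotes a quantity bounded entrywise by $CL^{C_0}x$, where the exponent $C_0$ is absolute and does not depend on $\epsilon$. Finitely many exponents occur. We choose $\epsilon$ so that $L^{C_0}\le n^{1/1000}$ for all of them.

An event is *overwhelming* if its complement has probability smaller than every power of $n$.

## A Derivation of the drift and noise

Let $\omega_{bd}=1,\frac12,0$ for $d<b$, $d=b$, $d>b$ respectively under Gram–Schmidt. Let $\omega\equiv\frac12$ for the symmetric scheme. Define
$$\mathcal T(M)_{bd}=\omega_{bd}(M_{bd}+M_{db}).$$
An entry $(b,l)$ is then live exactly when $b$ is a searcher and $l$ has no owner $d$ with $\omega_{bd}>0$.

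### A.1 The mean update

For $\|q\|\le1$, let $z=q\cdot c+\sqrt{1-\|q\|^2}\,e$ and $\Psi_j(q)=\mathbb E[c_jf(z)-q_jf'(z)]$.

**Lemma A.1.** *The function $g_j$ is odd and $C$-Lipschitz on $[-1,1]$, and*
$$\Psi_j(q)=g_j(q_j)+O\Big(|q_j|^3\sum_{l\ne j}q_l^2\Big),\qquad g_j(\gamma)=\kappa_j\gamma^3+O(|\gamma|^5).$$

*Proof.* The variable $z'=z-q_jc_j$ is symmetric and independent of $c_j$, so $x\mapsto\mathbb Ef(x+z')$ is odd. Apply Taylor's formula to this function and to its derivative. The terms linear in $q_j$ cancel, leaving
$$\Psi_j(q)=q_j^3\int_0^1\mathbb E\Big[\big(\tfrac12(1-v)^2c_j^4-(1-v)c_j^2\big)f'''(vq_jc_j+z')\Big]dv.$$
Replace the $c_l$, $l\ne j$, one at a time by standard Gaussians. The first two moments match, and all hybrid sums have bounded moments. Each replacement therefore changes the integral by $O(|q_l|^3)$. After all replacements the right side is $g_j(q_j)$.

In this formula for $g_j(\gamma)$, expand $f'''(v\gamma c_j+\sqrt{1-\gamma^2}e)$ about $e$. The term linear in $\gamma$ has mean zero by symmetry, which gives the second estimate. Oddness follows from symmetry. The Lipschitz bound follows by differentiating in $\gamma$ and integrating by parts in $e$. ∎

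We extend $g_j$ continuously by constants outside $[-1,1]$.

### A.2 One step of the algorithm

Write $z=X_ky_k$ and $f=f(z)$. By Markov's inequality, overwhelmingly, at every step $\|y_k\|^2\le2n$ and all coordinates of $z$, $f$ and $c$ are at most $L$ in modulus.

Before orthogonalization, the Gram matrix of the rows is $I+E+E^\top$, where
$$E=\eta fz^\top+\tfrac12\eta^2\|y_k\|^2ff^\top=\tilde O(\eta).$$
Orthogonalization multiplies by $(I+B)^{-1}$, where $I+B$ is the Cholesky factor or the symmetric square root of this Gram matrix. In both cases $B=\mathcal T(E-\frac12BB^\top)$. Contraction in the Frobenius norm gives $B=\mathcal T(E)+\tilde O(\eta^2)$. Hence
$$Q_{k+1}-Q_k=\eta J_k+\tilde O(\eta^2),\qquad J_k=fc^\top-\eta^{-1}\mathcal T(E)Q_k.\tag{6}$$

Let $G_{bl}=\Psi_l(Q_{b,:})$ and $K=\operatorname{diag}(\mathbb E_kf'(z))$. Gaussian integration by parts gives $\mathbb E_k[fy_k^\top]=KX_k+GU^\top$. Since $\mathcal T(K)=K$,
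$$\bar J:=\mathbb E_kJ_k=V(Q)-\frac{\nu}{\sigma^2n}\mathcal T(\Sigma)Q,\qquad V(Q)=G-\mathcal T(GQ^\top)Q,\tag{7}$$
where $\Sigma=\mathbb E_k[\|y_k\|^2ff^\top]/n$ has bounded entries.

For each fixed $q$, the entries of $J_k$ have $L^q$ norm $O(p)$. Apply Burkholder's inequality and take a union bound over pairs of steps. Overwhelmingly, for all $t<t'\le2nL$,
$$Q(t')-Q(t)=\int_t^{t'}\bar J+O\big(L^3n^{-1}\sqrt{1+t'-t}\big).\tag{8}$$

Interpolate $Q(t)-\int_0^tV(Q)$ linearly between integer times, and add the integral back. By (7)–(8), this gives a Lipschitz curve within $\tilde O(1/n)$ of $Q$ whose derivative is $V(Q)+\tilde O(1/n)$. **The differential equations in Appendix B refer to this curve.** Its distance from $Q$ is absorbed by every error term there.

### A.3 The noise seen by searchers

Suppose a set $\mathcal S$ of searchers, their labels, and signs $\varsigma_a=\pm1$ are determined by the past. Let $X_{\mathcal S}$ and $Q_{\mathcal S}$ be the corresponding rows, multiplied by these signs and indexed by label. Take a polar decomposition
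$$X_{\mathcal S}(I-UU^\top)=(I-Q_{\mathcal S}Q_{\mathcal S}^\top)^{1/2}O,$$
where the rows of $O$ are orthonormal and orthogonal to $U$. Complete $O$ to $p$ such rows and put $e_k=O\xi_k$. Then $(e_k,c_k)$ is independent of the past, and $e_k\sim\mathcal N(0,I_p)$ is independent of $c_k$.

Call a step *calm* for an ownership matrix $\Pi$ if $\||Q_k|-\Pi\|_{\max}\le2\delta$. At a calm step, a searcher $b$ with label $a$ satisfies $\varsigma_az_b=e_{k,a}+\tilde O(\delta)$ in every $L^q$. Moreover, if $(b,l)$ is live, then $|Q_{dl}|\le2\delta$ whenever $\omega_{bd}>0$. Thus, at calm steps,
$$\begin{aligned}\varsigma_aJ_{k,bl}&=f(e_{k,a})c_{k,l}+\tilde O(\delta)&&\text{in every }L^q,\text{ for live }(b,l),\\ \Sigma_{bd}&=\sigma^2\mathbf 1_{b=d}+\tilde O(\delta)&&\text{for searchers }b,d.\end{aligned}\tag{9}$$

## B Analysis of one transition

This section is deterministic, given (8). We say $Q$ is *settled at $\Pi$* if every non-live entry of $|Q|-\Pi$ has modulus at most $n^{-9/10}$.

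Suppose that at time $t_0$ the matrix $Q$ is settled at $\Pi$ and all live entries are below $\rho$ in modulus. Choose a live entry $(i,j)$, the *leader*, and write $\alpha=Q_{ij}$. If $j$ has an owner $o$, write $\beta=Q_{oj}$. Let $\Pi'$ result from the move at $(i,j)$. Define:

- $t_1$ and $t_2$, the first times at which $|\alpha|$ reaches $\rho$ and $\delta$;
- $\bar t$, the first time another live entry reaches modulus $\rho$, capped at $2nL-n$.

**Lemma B.1.**

*(a) Up to $t_2\wedge\bar t$ all steps are calm, and before $t_1\wedge\bar t$ we have $\||Q|-\Pi\|_{\max}\le\rho$. For each live $(b,l)$,*
$$\int\big|\bar J_{bl}-\kappa_lQ_{bl}^3+\nu Q_{bl}/n\big|\,dt=\tilde O(\delta\rho).$$
*The integral runs from $t_0$ to $t_1\wedge\bar t$ for the leader, and to $t_2\wedge\bar t$ for the other entries.*

*(b) $t_2\wedge\bar t\le t_1+C\rho^{-2}$.*

*(c) If $t_2<\bar t$, then $Q$ is settled at $\Pi'$ at a time $t_3\le t_2+C\delta^{-2}$. On $[t_2,t_3]$, all entries other than the leader and the owned entries of $\Pi$ are $O(r)$. For each $(b,l)$ that is live for $\Pi'$,*
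$$Q_{bl}(t_3)=\tilde O(\delta\rho)+\begin{cases}Q_{bl}(t_2),&b\ne o,\\ -\operatorname{sgn}\big(\alpha(t_2)\beta(t_2)\big)\,Q_{il}(t_2),&b=o.\end{cases}$$

*If $\Pi$ has no live entries, then $\||Q|-\Pi\|_{\max}\le\rho$ up to time $\bar t$.*

*Proof.*

**Step 1: reduced equations.** Call the leader and the owned entries *large*, and all other entries *small*. Row $b$ has at most one large entry. Denote its column by $h_b$ and its value by $\gamma_b$, and put $G_b=g_{h_b}(\gamma_b)$. If there is none, put $\gamma_b=G_b=0$.

Suppose the small entries are bounded by some $r'\in[\rho,1]$. Lemma A.1 gives $(GQ^\top)_{bd}=G_bQ_{dh_b}+\tilde O(r'^2)$. Substitute this in (7) and discard products of two small entries. Up to errors $\tilde O(r'^2)$, each small entry satisfies
$$\dot Q_{bl}=-\sum_{d:\,h_d=h_b}\omega_{bd}(G_b\gamma_d+G_d\gamma_b)Q_{dl}-\sum_{d:\,h_d=l}\omega_{bd}\gamma_d(G_bQ_{dh_b}+G_dQ_{bl}).\tag{10}$$
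Write $g=g_j$ and $\chi=1-\alpha^2-\beta^2$. With the same errors, the large entries satisfy
$$\dot\gamma_b=G_b(1-\gamma_b^2)\quad(b\ne o),\qquad \dot\beta=g(\beta)\chi-\alpha g(\alpha)\beta,\qquad \dot\chi=-2\big(\alpha g(\alpha)+\beta g(\beta)\big)\chi.\tag{11}$$
Statements about $o$, $\beta$ and $\chi$ are omitted for a capture.

Initially $\chi$, and $1-\gamma_b^2$ for owners $b\ne o$, are $O(n^{-9/10})$. By (A2), their damping rates are bounded below while they are small. So, as long as the small entries are at most $r$,
$$\chi=\tilde O(r^2),\qquad 1-\gamma_b^2=\tilde O(r^2)\quad\text{for owners }b\ne o.\tag{12}$$

**Step 2: damped entries.** Work before $t_2\wedge\bar t$, and put $A(t)=\max\{\rho,\sup_{[t_0,t]}|\alpha|\}$. Call the small non-live entries *damped*, and let $D$ be their largest modulus. Let $\mu_b=g_{h_b}(1)\ge\kappa_0$ for owners and $\mu_b=0$ for searchers.

While $D\le\rho$, (12) gives $|\gamma_b|=1+O(A)$ for all owners. Terms of (10) containing $\alpha$ or $g(\alpha)$ are $O(A\rho)$. Hence, if $d$ owns $l$,
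$$\dot Q_{bl}=-(\mu_b+\omega_{bd}\mu_d)Q_{bl}\pm\omega_{bd}\mu_bQ_{dh_b}+\tilde O(A\rho).\tag{13}$$
If $l$ has no owner, the terms containing $d$ are absent.

When $\mu_b\ne0$, the entry $(d,h_b)$ is damped. For damped $(b,l)$, the diagonal coefficient exceeds the off-diagonal one by $(1-\omega_{bd})\mu_b+\omega_{bd}\mu_d\ge\kappa_0/2$. Therefore $\dot D\le-\kappa_0D/2+\tilde O(A\rho)$. Since $A$ is nondecreasing,
$$D\le2n^{-9/10}+\tilde O(A\rho),\qquad\text{so}\qquad D=\tilde O(\delta\rho)\quad\text{and}\quad D=O(n^{-2/5}A).\tag{14}$$
In particular $D$ never reaches $\rho$. With (12), this proves the first sentence of (a). The same argument without a leader proves the last sentence of the lemma.

**Step 3: live entries.** Let $(b,l)$ be live and different from the leader. We bound the contributions to (7).

- Lemma A.1 gives $G_{bl}=\kappa_lQ_{bl}^3+\tilde O(\rho^3A^2)$.
- A searcher $d$ contributes at most $C\sum_h|Q_{bh}Q_{dh}Q_{dl}|(Q_{bh}^2+Q_{dh}^2)$ to $(\mathcal T(GQ^\top)Q)_{bl}$. The three entries cannot all be the leader, so this is $\tilde O(\rho A^4)$.
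- For an owner $d$ with $\omega_{bd}>0$, we have $l\ne h_d$. The entry $(b,h_d)$ and all unowned entries of row $d$ are damped. Its contribution is therefore $\tilde O(D^2)$.
- By (9) and (14), $(\mathcal T(\Sigma)Q)_{bl}=\sigma^2Q_{bl}+\tilde O(\delta A)$.

Since $n^{-4/5}\le\delta\rho$ and $1/n\le\rho A$, we obtain
$$\bar J_{bl}=\kappa_lQ_{bl}^3-\nu Q_{bl}/n+\tilde O(\delta\rho A^2).\tag{15}$$
For the leader, the same computation gives the error $\tilde O(\delta A^3)$. This agrees with (15) before $t_1$.

Now suppose $|\alpha|$ first reaches a level $A_0\ge\rho$. While $|\alpha|\in[A_0/2,2A_0]$, its outward drift is at least $cA_0^3$, because $nA_0^2\ge L^{14}\gg\nu$. Over a time $CA_0^{-2}$, the error in (8) is $O(L^3/(nA_0))=o(A_0)$. Thus $|\alpha|$ doubles within that time, unless $t_2\wedge\bar t$ occurs first.

Summing over dyadic levels proves (b). It also gives $\int A^2dt\le2nL\rho^2+O(\log n)=\tilde O(1)$. With (15), this completes (a).

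**Step 4: the rotation.** Work on $[t_2,t_2+\ell]$, where $\ell=C_1\delta^{-2}$ and $C_1$ is large. Stop if a small entry reaches $r$.

Since $\delta^3\gg\tilde O(r^2)$, (11) shows that $|\alpha|$ rises to $1/2$ within time $O(\delta^{-2})$. By (11)–(12), both $1-|\alpha|$ and $\beta$ become and remain $\tilde O(r^2)$ after a further time $O(\log n)$.

To exclude the stopping event, regard (10) as a linear system with time-dependent coefficients. An entry in a row with no large entry obeys a scalar equation with a nonpositive coefficient. The remaining entries split into the closed groups
$$\{(d,l):h_d=h\}\cup\{(d,h):h_d=l\},\qquad h\ne l.$$
Only column $j$ can contain two large entries. Each group therefore has at most three members, and they lie in distinct rows. All diagonal coefficients are nonpositive.

Under Gram–Schmidt, each group is triangular in the row index and has bounded coefficients. Its propagator between any two times in the interval is thus $O(\ell^2)$.

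For the symmetric scheme, a group has at most two members, $(b,h_d)$ and $(d,h_b)$. Put $x_b=Q_{bh_d}/\gamma_d$, $x_d=Q_{dh_b}/\gamma_b$ and $\lambda_b=G_b\gamma_b\ge0$. The homogeneous equations are
$$\dot x_b=-\big(\lambda_b+\tfrac12\lambda_d+\dot\gamma_d/\gamma_d\big)x_b-\tfrac12\lambda_bx_d,$$
and the same with $b,d$ exchanged. By (11), $\dot\gamma/\gamma\ge-o(1)$. One of the two rows is an owner, so $\lambda_b+\lambda_d\ge c$. Hence $\max(|x_b|,|x_d|)$ is nonincreasing, and the propagator is $O(1/\delta)$.

In both cases, variation of constants bounds the small entries by
$$C\ell^2\big(\rho+\ell\,\tilde O(r^2)\big)=\tilde O(n^{-11/30})\ll r.$$
So the stopping event does not occur.

**Step 5: inheritance.** Let $(b,l)$ be live for $\Pi'$. If $b\ne o$, every term of (10) vanishes. The entry then changes by $\tilde O(\ell r^2)=\tilde O(n^{-3/5})=\tilde O(\delta\rho)$.

If $b=o$, then $l$ is unowned, or its owner has index larger than $o>i$. For $x=Q_{il}$ and $y=Q_{ol}$, equation (10) becomes, up to $\tilde O(r^2)$,
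$$\dot x=-\alpha g(\alpha)x,\qquad \dot y=-\beta g(\beta)y-\big(\alpha g(\beta)+\beta g(\alpha)\big)x.$$
By (11)–(12), to the same accuracy, $\dot\alpha=g(\alpha)\beta^2$ and $\dot\beta=-\alpha\beta g(\alpha)$. Introduce the rotating coordinates
$$v=\alpha x+\beta y,\qquad w=\beta x-\alpha y.$$
Direct differentiation gives
$$\dot v=-\big(\alpha g(\alpha)+\beta g(\beta)\big)v+\tilde O(r^2),\qquad \dot w=\big(\alpha g(\beta)-\beta g(\alpha)\big)v+\tilde O(r^2).\tag{16}$$

At time $t_2$ we have $x=O(\rho)$ and, by (14), $y=\tilde O(\delta\rho)$. So $v=\tilde O(\delta\rho)$ and $w=\operatorname{sgn}(\beta)x+\tilde O(\delta\rho)$ there. The damping rate of $v$ is bounded below, since $\alpha^2+\beta^2=1-o(1)$. Hence $\int|v|$, and with it the change in $w$, is $\tilde O(\delta\rho+\ell r^2)=\tilde O(\delta\rho)$.

At time $t_2+\ell$ we have $w=-\operatorname{sgn}(\alpha)y+\tilde O(r^2)$. This gives the formula in (c) at that time.

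**Step 6: settling.** Apply (10)–(11) to $\Pi'$, with no leader. The live entries start below $2\rho$ and move at speed $\tilde O(r^2)$. The damped entries start at $o(r)$. As in Step 2, they satisfy $\dot D\le-\kappa_0D/3+\tilde O(D^2+\rho^2)$.

Thus $D=\tilde O(\rho^2)$ after time $O(\log n)$. By (11), the owned entries are within $\tilde O(\rho^2)$ of $\pm1$ after a further time $O(\log n)$. Since $\tilde O(\rho^2)\ll n^{-9/10}$, this proves (c). ∎

## C Formal proof of Theorem 4.1

### C.1 Separation of the clocks

**Lemma C.1.** *Let $Z$ solve (3), with strength $\kappa$ and explosion time $T$.*

*(a) For all $s,h\ge0$, $\mathbb P(s<T\le s+h)\le C\sqrt{h/\nu}$.*

*(b) If instead $|Z(0)|\ge x$ with $x^2\ge C\nu$, then $T\le Cx^{-2}$ except with probability $4e^{-cx^4/\nu}$.*

*Proof.* (a) Without its cubic term, (3) is a stationary Ornstein–Uhlenbeck process. Stop both processes at $\pm M$. By Girsanov's theorem, the relative entropy of the Ornstein–Uhlenbeck law with respect to that of $Z$ on $[0,h]$ is at most $15\kappa^2h/(4\nu)$.

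Apply Pinsker's inequality and let $M\to\infty$. The laws of $Z(0)$ and $Z(h)$, the latter including a cemetery state, are within $C\sqrt{h/\nu}$ in total variation. By the Markov property, the same bound holds for $\mathbb P(T>s)-\mathbb P(T>s+h)$.

(b) Assume $Z(0)\ge x$. Outside an event of the stated probability, $|\sqrt{2\nu}W|\le x/4$ on $[0,Cx^{-2}]$. Then $H=Z-\sqrt{2\nu}W$ satisfies $H'\ge cH^3$ and $H(0)\ge x$, so it explodes in that interval. ∎

By (b) and Girsanov's theorem on bounded intervals, the probability of exploding within unit time is bounded below over all starting points. Hence $\mathbb ET<\infty$ for each fixed $\nu$. Likewise $S_j(s)>0$ for all $s$, and $S_j$ is continuous by (a).

Lemma C.1 and union bounds show that, with probability $1-O(1/L)$:

**(G1)** the clocks are at distance at least $L^{-12}$ from each other and from $0$;

**(G2)** $|Z_{aj}(s)|<R/4$ for all $a,j$ and all $s\le T_{aj}-CR^{-2}$.

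Note that $R^{-2}=L^{-14}\ll L^{-12}$.

### C.2 Construction of the coupling

Equip the algorithm with its own owners and labels, initialized as in Section 4. Whenever a live entry has modulus at least $1/2$, perform the corresponding move, breaking ties lexicographically. Give each label a sign $\varsigma_a$, initially $+1$. In a takeover at $(i,j)$ from owner $o$, multiply the sign of the transferred label by $-\operatorname{sgn}(Q_{ij}Q_{oj})$, with $\operatorname{sgn}0=1$.

These data are adapted. For a live pair $(a,l)$ whose label is carried by $b$, define
$$\hat Z_{al}=\varsigma_a\sqrt n\,Q_{bl}.$$

By Section A.3, the vectors $(f(e_{k,a})c_{k,l})_{a,l}$ are i.i.d. in $k$, centered, with covariance $\sigma^2I$. We use Yurinskii's coupling [17, Ch. 10, Theorem 10]:

> Let $\zeta_k$ be independent centered vectors in $\mathbb R^d$, let $\lambda>0$, and put $B=d\lambda^{-3}\sum_k\mathbb E\|\zeta_k\|^3$. On an extended probability space there is a centered Gaussian vector with the covariance of $\sum_k\zeta_k$ that lies within $3\lambda$ of this sum, except with probability $CB(1+|\log B|/d)$.

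Divide the steps into blocks of length $\lceil n^{4/5}/\eta\rceil$, which is about $n^{-1/5}$ in the time $s$. In each block, apply the theorem to the vectors $\sqrt n\,\eta\,(f(e_{k,a})c_{k,l})_{a,l}$ with $\lambda=n^{-1/3}$, using fresh auxiliary randomness. The failure probability is $\tilde O(n^{-7/10})$ per block and $\tilde O(n^{-1/2})$ in total.

Fill in the Gaussian increments with independent Brownian bridges. Overwhelmingly, both the partial sums and the Brownian paths oscillate by $\tilde O(n^{-1/10})$ within blocks. We obtain independent Brownian motions $W_{al}$ with
$$\sup_{s\le2L}\Big|\sqrt n\,\eta\sum_{k<ns/\eta}f(e_{k,a})c_{k,l}-\sqrt{2\nu}\,W_{al}(s)\Big|=\tilde O(n^{-1/10}).\tag{17}$$

Next, let $b$ carry label $a$, and consider the martingale differences $\varsigma_a(J_k-\bar J)_{bl}-f(e_{k,a})c_{k,l}$. Set them to zero unless the step is calm and $(a,l)$ is live. By (9) and Burkholder's inequality, overwhelmingly all their partial sums, multiplied by $\sqrt n\,\eta$, are $\tilde O(\delta)$.

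Write $F_l(x)=\kappa_lx^3-\nu x$. Combining this bound with (6), (17) and Lemma B.1(a) gives
$$\hat Z_{al}(s')-\hat Z_{al}(s)=\int_s^{s'}F_l(\hat Z_{al})+\sqrt{2\nu}\big(W_{al}(s')-W_{al}(s)\big)+\tilde O(\delta)\tag{18}$$
on every subinterval of the ranges of integration in that lemma.

We now absorb the error in (18) into a change of measure. Let $\underline s$ be the start of the block containing $s$. Let $\mathcal G_s$ be generated by all randomness up to $\underline s$ and by $W$ up to $s$. The increments of $W$ in a block are independent of everything before that block. So $W$ is a $(\mathcal G_s)$-Brownian motion.

Realize $X_0=(\Gamma\Gamma^\top)^{-1/2}\Gamma$ with $\Gamma$ standard Gaussian, and put $Y(0)=\Gamma U$. This matrix has i.i.d. standard Gaussian entries, and overwhelmingly $Y(0)-\hat Z(0)=\tilde O(n^{-1/2})$. Define $Y$ up to explosion by
$$dY_{al}=\big(F_l(Y_{al})+\Delta_{al}\big)ds+\sqrt{2\nu}\,dW_{al}.$$
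If $s\le2L$, the pair is live at $\underline s$, and $Y_{al}$ has not exploded, let $\Delta_{al}(s)$ be
$$F_l(\hat Z_{al}(\underline s))-F_l(Y_{al}(s))\quad\text{clipped to }[-\sqrt\delta,\sqrt\delta].$$
Otherwise let $\Delta_{al}(s)=0$. On each block the drift is locally Lipschitz in $Y_{al}$, so $Y$ is well defined.

The process $\Delta$ is adapted and bounded by $\sqrt\delta$. By Girsanov's theorem and Pinsker's inequality, the law of $Y$ is within $\tilde O(\sqrt\delta)$ of the law of (3) in total variation. We may therefore construct $Z$ so that $Z=Y$ with probability $1-\tilde O(\sqrt\delta)$.

All the events listed so far hold together with probability $1-O(1/L)$. We work on their intersection.

### C.3 Induction over the moves

We claim that for each $m$ such that the $m$-th move of the limit process occurs by time $L+1$, there is a time $s_0$ within $CR^{-2}$ of that move at which:

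1. the algorithm has the owners and labels that the limit process has after $m$ moves;
2. $Q$ is settled at that ownership matrix;
3. $|\hat Z_{al}-Y_{al}|\le(m+1)\tilde O(\delta)$ for all live pairs.

The constants do not depend on $m$, and $m\le p^2$. The claim holds for $m=0$, with $s_0=0$.

Assume it for $m$. The clock of a live pair has not rung by the $m$-th move, because the pair was live at all earlier times. Choose as leader the live pair with the earliest clock $T_*$. It triggers the next move. Suppose $T_*\le L+1$.

By (G1)–(G2), all live $|Y_{al}|$ are below $R/4$ at $s_0$. Those other than the leader's remain so until $T_*+L^{-12}/2$. Thus Lemma B.1 applies with $t_0=ns_0$.

Follow the leader until $t_1\wedge\bar t$ and the other live pairs until $t_2\wedge\bar t$. Stop if a followed pair has $|\hat Z-Y|>\delta^{3/4}$. Before stopping, $|\hat Z|\le R$, so by (18) $\hat Z$ varies by $\tilde O(\delta)$ within a block. In every block starting after $s_0$, the quantity being clipped is therefore $\tilde O(\delta^{3/4})<\sqrt\delta$. There the drift of $Y$ equals
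$$F_l(\hat Z(\underline s))=F_l(\hat Z(s))+\tilde O(\delta).$$
The first, partial block contributes $\tilde O(n^{-1/5})$ to the difference of the integrated drifts. Comparing with (18), we find that $\hat Z-Y$ changes by $\tilde O(\delta)$ in total. Since $p^2\tilde O(\delta)\ll\delta^{3/4}$, we never stop.

It follows that the non-leading live entries stay below $\rho/2$ up to $t_2\wedge n(T_*+L^{-12}/2)$. The leader's $Y$ explodes at $T_*$, so $t_1/n<T_*$. At time $t_1$ its modulus exceeds $R/2$, so (G2) gives $t_1/n\ge T_*-CR^{-2}$.

Lemma B.1(b) now implies $t_2<\bar t$, and (c) gives $t_3/n=T_*+O(R^{-2})$. Also by (c), the algorithm makes exactly one move by time $t_3$, namely the leader's, and is then settled at $\Pi'$. This proves items 1 and 2 for $m+1$.

The signs of $\alpha$ and $\beta$ at the move equal their signs at $t_2$, by (11)–(12). So the sign rule for labels matches Lemma B.1(c), and each surviving $\hat Z_{al}$ changes by $\tilde O(\delta)$ between $t_2$ and $t_3$. That interval is shorter than a block, so $Y_{al}$ changes by $\tilde O(n^{-1/10})$. This proves item 3.

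If $T_*>L+1$, the same comparison shows that no live entry reaches $\rho$ by time $s=L$. If no live pair remains, we use the last sentence of Lemma B.1.

Outside the intervals $[t_1,t_3]$, Lemma B.1(a) bounds the error by $\rho\le n^{-2/5}$. In the time $s$, each such interval lies within $L^{-12}$ of its move. Theorem 4.1 follows. ∎

## D Recovery time analysis

Let $\mathcal U_v$ be the set of components that are unowned at time $v$, and let $\Lambda_j=-\log S_j$. If $|\mathcal U_v|=m$, then $m$ labels are active, and none of their clocks for components in $\mathcal U_v$ has rung. By independence, each $j\in\mathcal U_v$ is captured with intensity $m\,d\Lambda_j(v)$.

### D.1 Proof of Theorem 5.1

Fix $s$. For $v\le s$ let $x_j(v)=S_j(s)/S_j(v)$, so that $dx_j=x_j\,d\Lambda_j$. With $m=|\mathcal U_v|$, define
$$M_v=\frac{2m}{m+1}\,\bar x,\qquad \bar x=\Big(\frac1m\sum_{j\in\mathcal U_v}x_j^{m+1}\Big)^{1/(m+1)},$$
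and $M_v=0$ if $m=0$.

Put $\pi_j=x_j^{m+1}/\sum_{l\in\mathcal U_v}x_l^{m+1}$, and let $M^{(j)}$ be the value of $M$ after removing $j$. The compensator of $M$ has differential
$$\sum_{j\in\mathcal U_v}\big[\pi_jM+m(M^{(j)}-M)\big]\,d\Lambda_j.$$
For $m=1$ the bracket is zero. For $m\ge2$, monotonicity of power means and concavity of $x^{1/(m+1)}$ give
$$M^{(j)}\le\frac{2(m-1)}m\,\bar x\Big(\frac{m(1-\pi_j)}{m-1}\Big)^{\frac1{m+1}}\le\frac{2(m-1)}m\,\bar x\Big(1+\frac{1-m\pi_j}{m^2-1}\Big)=M\Big(1-\frac{\pi_j}m\Big).$$
Hence $M$ is a bounded supermartingale. At $v=s$ all $x_j$ equal one, so $M_s\ge\mathbf 1\{s_{\rm all}>s\}$. The inequality $\mathbb EM_s\le M_0$ is (4).

Corollary 4.2 gives $\mathsf F_k=\mathbb P(s_{\rm all}>s)+O(1/L)$ and $\mathsf F_k^{(j)}=S_j(s)+O(1/L)$. This yields the second claim.

Finally, $H=Z^2$ solves $dH=(2\kappa H^2-2\nu H+2\nu)ds+2\sqrt{2\nu H}\,dW$. By the one-dimensional comparison theorem [18, Ch. VI], increasing $\kappa$ increases $H$ pathwise. Thus $S_j\le S_{j_*}$, and integrating (4) bounds the mean. ∎

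### D.2 Proof of Theorem 5.2

In the time $\Lambda$, the number of unowned components is a pure death process with rates $m^2$. So $\Lambda(s_{\rm all})$ has the law of $\sum_{m=1}^pE_m/m^2$, with i.i.d. standard exponentials $E_m$. Partial fractions in the Laplace transform give
$$\mathbb P(s_{\rm all}>s)=\sum_{m=1}^pS(s)^{m^2}\prod_{l\ne m}\frac{l^2}{l^2-m^2}=2\sum_{m=1}^p\frac{(-1)^{m-1}(p!)^2}{(p-m)!\,(p+m)!}\,S(s)^{m^2}.$$
This is the identity in (5). The limit follows by dominated convergence.

In particular $\mathbb P(s_{\rm all}>s)=\frac{2p}{p+1}S(s)+O(S(s)^4)$, which gives sharpness for the tails.

As $\nu\to0$, the diffusion converges to the solution of $z'=\kappa z^3$ until it leaves any given bounded set. With Lemma C.1(b), this shows that $T$ converges in law to $1/(2\kappa Z(0)^2)$. That variable is finite but has infinite mean, so $\int S\to\infty$. For every $s_0$,
$$\int S^4\le s_0+S(s_0)^3\int S.$$
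Let $\nu\to0$ and then $s_0\to\infty$. We get $\int S^4=o(\int S)$, which gives sharpness for the means.

For fixed $x\in(0,1)$, the death process reaches $\lfloor xp\rfloor$ at time
$$\sum_{m>xp}E_m/m^2=\big(x^{-1}-1+o_{\mathbb P}(1)\big)/p,$$
by Chebyshev's inequality. Inverting this relation and using monotonicity gives the learning curve. ∎

### D.3 Proof of Theorem 5.3

**Lemma D.1.** *Let $T$ be a clock with strength $\kappa$.*

*(a) For $a\in(0,1)$, $\mathbb P(T\le s)\le C_a(1+\nu s)e^{-a\nu/(4\kappa)}$.*

*(b) If $\nu\to\infty$ and $\nu s\to\infty$, then $\mathbb P(T\le s)\ge e^{-(1+o(1))\nu/(4\kappa)}$.*

*(c) If $\nu s\le1/4$, then $\mathbb P(T\le s)\le Ce^{-c/s}$.*

*Proof.* Put $\lambda=\kappa/\nu$ and $P(x)=x^2/2-x^4/4$. The process $H(v)=\sqrt\lambda Z(v/\nu)$ solves
$$dH=-P'(H)\,dv+\sqrt{2\lambda}\,dW,\qquad H(0)\sim\mathcal N(0,\lambda).$$

(a) The generator maps $\Phi=e^{aP/\lambda}$ to $a\big(P''-(1-a)P'^2/\lambda\big)\Phi$. On $[-1,1]$ this is positive only where $x^2\le C_a\lambda$, so it is at most $C_a$. Also $\mathbb E\Phi(H(0))\le(1-a)^{-1/2}$ and $\mathbb P(|H(0)|\ge1)\le2e^{-1/(2\lambda)}$. Now apply Dynkin's formula up to the exit from $(-1,1)$, where $P=1/4$.

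(b) We use the Freidlin–Wentzell lower bound [19, Ch. 3–4]. As $\lambda\to0$, the process stays in any fixed tube around a piecewise smooth path $\phi$ from $0$ with probability at least
$$\exp\Big(-\frac1\lambda\Big[\frac14\int\big(\dot\phi+P'(\phi)\big)^2+o(1)\Big]\Big).$$
Let $\phi$ follow $\dot\phi=P'(\phi)$ from near $0$ to near $1$, and then $\dot\phi=-P'(\phi)$ up to a large fixed level. Cross small neighborhoods of $0$ and $1$ at unit speed. This takes finite time, and the action is arbitrarily close to $P(1)=1/4$. By Lemma C.1(b), explosion then follows within bounded time $v$ with probability tending to one.

(c) Let $K=|Z(0)|+\sup_{[0,s]}|\sqrt{2\nu}W|$. If $16\kappa K^2s<1$, the integral form of (3) shows that $|Z|$ cannot reach $2K$ by time $s$. Since $\nu s\le1/4$, the variable $K$ has uniformly Gaussian tails. ∎

By Corollary 4.2 it suffices to study the greedy matching.

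In part (a) of the theorem, $\nu=\frac12\sigma^2\theta\log p$ and $\nu s=\frac12\sigma^2\theta^2u$. Lemma D.1(a)–(b) gives, uniformly in $j$,
$$1-S_j(s)=p^{-\sigma^2\theta/(8\kappa_j)+o(1)}.$$
A component below the threshold is matched with probability at most $p(1-S_j(s))=o(1)$.

Above the threshold, $1-S_j(s)\ge p^{-1+c}$ for some $c>0$. If $m$ such components are unmatched, then so are at least $m$ labels, and an $m\times m$ array of clocks has not rung. This has probability at most $4^p\exp(-m^2p^{-1+c})$, which tends to zero for $m=\lceil p^{1-c/3}\rceil$.

In part (b), $s=o(\nu/\log^2p)$. If $\nu\ge C\log p$ with $C$ large, Lemma D.1(a) gives $1-S_j(s)=o(1/p)$. Otherwise $\nu s=o(1)$ and $s=o(1/\log p)$, and Lemma D.1(c) gives the same bound. The expected number of clocks that have rung is therefore $o(p)$.

Finally, let $p=1$ and $k=o(n^3)$, so that $s=o(\nu)$. Along a subsequence, either $\nu\to\infty$, or $\nu$ is bounded and $s\to0$. Lemma D.1(a) or (c), respectively, gives $\mathbb P(T\le s)\to0$. ∎
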